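\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{times}

\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Infinitely Divisible Markov Count Processes:\\
a Doob Theorem for Light Tails and a Convexity Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which stationary, irreducible, continuous time Markov chains on the nonnegative
integers have infinitely divisible finite dimensional distributions. When the marginal
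law is lighter than every geometric law we give the complete answer: the chain is an
infinite server queue with batch Poisson arrivals, or the time reversal of one. Its
marginal is therefore discrete self--decomposable, and Poisson if the chain is reversible.
The tail condition is sharp. We prove that a nonexplosive chain is infinitely divisible
whenever its total jump rate is concave and its jump rates, after a diagonal conjugation
and extension by zero, are convex along diagonals. This yields an infinite dimensional
family of reversible examples which are not branching processes. There are examples with
arbitrarily light geometric tails, with heavy tails, and with exactly exponential
autocorrelation. They disprove a classification stated by Wolpert and Brown.

\vspace{0.2in} \noindent {\small \textsc{Keywords:}}
\begin{minipage}[t]{4.2in}{\small \sc Infinitely divisible process, Markov chain,
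Ornstein--Uhlenbeck process, Infinite server queue, Self--decomposability,
Renewal sequence}
\end{minipage}
\end{abstract}

\section{Introduction}

We study stationary processes with values in $\bN_0=\{0,1,2,\ldots\}$ which are both Markov
and infinitely divisible (ID). The latter means that all finite dimensional distributions
are infinitely divisible.

By a theorem of Doob \cite{Doob}, a stationary, stochastically continuous Gaussian Markov
process is either constant in time or an Ornstein--Uhlenbeck process. That process is
Markov, ID and reversible, and its autocorrelation is exponential. Its general
non-Gaussian versions each give something up. Those driven by a L\'evy process are Markov
and ID, but their marginal must be self--decomposable \cite{Sato,Wolfe}. The generalized
coverage processes of Makatis and Zazanis \cite{MZ} (see also Barndorff-Nielsen \cite{BN})
are ID and reversible and admit every ID marginal, but as a rule they are not Markov. One
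would like to know whether this trade-off is unavoidable, and more generally what the
stationary ID Markov processes are.

For counts, the role of the L\'evy driven Ornstein--Uhlenbeck process is played by the
$M^X/M/\infty$ process. Batches of size $k$ arrive at rate $\lambda_k$ and each customer
leaves at rate $\mu>0$, so that the jump rates are
\begin{equation}\label{queue}
q(x,x+k)=\lambda_k\quad(k\geq1),\qquad q(x,x-1)=\mu x .
\end{equation}
When $0<\sum_k\lambda_k\log(1+k)<\infty$ there is an irreducible stationary version. A
batch of size $j\geq k$ spends mean time $1/(k\mu)$ at size $k$, so the marginal is compound
Poisson with L\'evy measure
\begin{equation}\label{queuenu}
\nu_k=\frac{1}{k\mu}\sum_{j\geq k}\lambda_j .
\end{equation}
The laws obtained in this way, those with $k\nu_k$ nonincreasing, are the discrete
self--decomposable laws of Steutel and van Harn \cite{SvH}; see also \cite{DP}. More
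generally, stationary branching processes with immigration \cite{SVW} are ID and Markov,
and so are their time reversals.

The closest earlier work is that of Wolpert and Brown \cite{WB}. They state that, trivial
cases aside, a {\em reversible} stationary ID Markov process with support $\bN_0$ is a
branching process with Poisson or negative binomial marginal. In continuous time this
would leave only the linear birth and death processes with immigration. However,
\S2.1.3 of \cite{WB} applies the Markov property to every convolution root of the process,
and the hypotheses do not provide this. We shall see that the statement is false. Nothing
is assumed about the roots in the present paper.

By a {\em count chain} we mean a stationary irreducible Markov chain $\{X_t;t\in\bR\}$ on
$\bN_0$ whose transition function satisfies $P_t(x,x)\to1$ as $t\downarrow0$. Its marginal
law $\pi$ is called {\em light} if
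\begin{equation}\label{light}
\liminf_{x\to\infty}\pi_x^{1/x}=0 .
\end{equation}
This holds when all exponential moments are finite, and in particular for ID laws whose
L\'evy measure has bounded support. Our results are the following.

\begin{itemize}
\item A count chain with light marginal is ID if and only if it, or its time reversal, is
an $M^X/M/\infty$ process (Theorem \ref{th:main}). Thus, for light laws, no construction of
an ID count chain can dispense with self--decomposability. As in Doob's theorem, the
marginal determines the process up to the unit of time, and here also its direction.

\item A nonexplosive count chain whose rates satisfy an explicit convexity condition is ID
(Theorem \ref{th:convex}). This is a counterpart, for processes, of the classical fact
that log-convex laws are ID.

\item The criterion produces an infinite dimensional family of reversible ID count chains
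which are not branching processes (section \ref{sec:examples}). These show that
(\ref{light}) cannot be replaced by any geometric bound. They also show that the statement
of \cite{WB} fails even if the autocorrelation is required to be exponential.
\end{itemize}

We do not classify the ID count chains whose marginal is not light, and we do not treat
real valued processes.

\section{The L\'evy measure of a Markov chain and a determinantal identity}
\label{sec:levy}

In this section time is discrete, and $\{X_n;n\in\bZ\}$ is a stationary irreducible ID
Markov chain on $\bN_0$ with transition matrix $P$ and marginal $\pi$. Its time reversal
has the same properties, and has transition matrix $P^*_{xy}=\pi_yP_{yx}/\pi_x$.

Since $\pi_0>0$, each $X_i$ is compound Poisson with jumps in $\bN$. The L\'evy triplet of
a vector projects onto those of its coordinates. Hence there is a finite measure $\nu$ on
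$\bN_0^{n+1}\setminus\{0\}$ with
\begin{equation}\label{LK}
\log\bE\big[z_0^{X_0}\cdots z_n^{X_n}\big]
=\sum_{f}\nu(f)\big(z_0^{f_0}\cdots z_n^{f_n}-1\big).
\end{equation}
Thus $(X_0,\ldots,X_n)$ is the sum of the points of a Poisson process with mean measure
$\nu$. We call these points {\em clusters}. Summing $\nu$ over some coordinates gives the
L\'evy measure of the others, so we use the same letter for every $n$. We write $\nu_k$
when $n=0$, and note that $\nu_1=\pi_1/\pi_0$. By (\ref{LK}), $P_{00}>0$. The chain is
therefore aperiodic and $P^m_{xy}\to\pi_y$.

Let $D(z)$ be the diagonal matrix with entries $z^x$, $x\in\bN_0$. A {\em word of length
$n\geq1$} is a matrix
\begin{equation}\label{word}
T=PD(z_1)P\cdots D(z_{n-1})P,\qquad z_1,\ldots,z_{n-1}\in(0,1].
\end{equation}
Words are substochastic and have $T_{00}>0$. Set
\[
\chi(T):=\frac{T_{00}T_{11}-T_{01}T_{10}}{T_{00}^2},\qquad \rho:=\chi(P),\qquad
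\kappa(f):=\frac{\nu(1,f,1)}{\nu_1}\geq0 ,
\]
where $f$ is a finite, possibly empty, string of nonnegative integers. The factorizations
in the next proposition are those found for three consecutive times in
\cite[\S\S2.1.1--2.1.2]{WB}, where the roots are not yet used.

\begin{proposition}\label{prop:kappa}
For the word (\ref{word}),
\begin{equation}\label{chikappa}
\chi(T)=\sum_{f\in\bN_0^{n-1}}\kappa(f)\,z_1^{f_1}\cdots z_{n-1}^{f_{n-1}} .
\end{equation}
Moreover $\kappa(\emptyset)=\rho$ and, for all strings $f$ and $g$,
\begin{equation}\label{renewal}
\kappa(f,0,g)=0,\qquad \kappa(f,1,g)=\kappa(f)\kappa(g).
\end{equation}
\end{proposition}
\begin{proof}
The expectation in (\ref{LK}) equals $\sum_{x,y}\pi_xz_0^xT_{xy}z_n^y$. The coefficient of
$z_0z_n$ in its logarithm is $\nu_1\chi(T)$, which gives (\ref{chikappa}).

If $S$ and $T$ are words, the upper left $2\times2$ block of $SD(z)T$ differs by $O(z^2)$
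from the product of the corresponding blocks of $S$, $D(z)$ and $T$. Therefore
\[
\chi(SD(z)T)=z\chi(S)\chi(T)+O(z^2),\qquad z\downarrow0 .
\]
Comparing the coefficients of $z^0$ and $z^1$ by means of (\ref{chikappa}) gives
(\ref{renewal}).
\end{proof}

\begin{definition}
We say that {\em clusters return} if $\kappa(f)>0$ for some string $f$ with an entry
greater than $1$. In other words, a cluster of size one can grow and later be of size one
again.
\end{definition}

For the rest of the section suppose that $\rho>0$. Then $\chi(T)\geq\rho^nz_1\cdots
z_{n-1}>0$ for every word. To words $S$ and $T$ we attach the sequences
\begin{align*}
u_x(S)&:=\frac{S_{0x}}{S_{00}}, &
\dot u_x(S)&:=\frac{S_{00}S_{1x}-S_{10}S_{0x}}{\chi(S)S_{00}^2},\\
v_x(T)&:=\frac{T_{x0}}{T_{00}}, &
\dot v_x(T)&:=\frac{T_{00}T_{x1}-T_{01}T_{x0}}{\chi(T)T_{00}^2}.
\end{align*}
They satisfy $u_0=v_0=\dot u_1=\dot v_1=1$ and $\dot u_0=\dot v_0=0$. For two sequences
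$a$ and $b$ let $\ip{a}{b}$ denote the power series $\sum_xa_xb_xz^x$.

\begin{proposition}\label{prop:identity}
Suppose that $\rho>0$ and that clusters do not return. Then, for all words $S$ and $T$,
\begin{equation}\label{identity}
\ip{u}{v}\ip{\dot u}{\dot v}-\ip{\dot u}{v}\ip{u}{\dot v}=z\,\ip{u}{v}^2 .
\end{equation}
\end{proposition}
\begin{proof}
By Proposition \ref{prop:kappa} only the string $(1,\ldots,1)$ contributes to
(\ref{chikappa}), so that $\chi(SD(z)T)=z\chi(S)\chi(T)$ for $0<z\leq1$. The first two rows
of $S$ and columns of $T$ are
\begin{equation}\label{rows}
\begin{aligned}
S_{0\cdot}&=S_{00}u, & S_{1\cdot}&=S_{10}u+\chi(S)S_{00}\dot u,\\
T_{\cdot0}&=T_{00}v, & T_{\cdot1}&=T_{01}v+\chi(T)T_{00}\dot v.
\end{aligned}
\end{equation}
Hence $\chi(SD(z)T)$ is the left hand side of (\ref{identity}) multiplied by
$\chi(S)\chi(T)/\ip{u}{v}^2$.
\end{proof}

The dots are justified by the next lemma, which allows us to differentiate polynomial
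relations.

\begin{lemma}\label{le:diff}
Suppose that $\rho>0$. Let $F$ be a polynomial in finitely many variables such that
$F(u(S))=0$ for all sufficiently long words $S$. Then, for every word $S$,
\[
F(u(S))=0\qquad\mbox{and}\qquad\sum_x\partial_xF(u(S))\,\dot u_x(S)=0 .
\]
The same holds with $v,\dot v$ in place of $u,\dot u$.
\end{lemma}
\begin{proof}
Take $m$ so large that the relation holds for the words $P^mD(s)S$ and that $P^m_{01}>0$.
By (\ref{rows}), coordinatewise as $s\downarrow0$,
\[
u\big(P^mD(s)S\big)=u(S)+s\,\frac{P^m_{01}}{P^m_{00}}\,\chi(S)\,\dot u(S)+O(s^2).
\]
Substitute this into $F$ and read off the terms of order $0$ and $1$. For $v$ use the words
$TD(s)P^m$.
\end{proof}

\section{Chains with light marginals. The $M^X/M/\infty$ process and its time reversal}

We treat separately the two possibilities for the clusters, still in the discrete time
setting of section \ref{sec:levy}, and then pass to continuous time.

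\subsection{Clusters that return}

If one cluster can grow and come back, then many can do so in step, over and over. The
Markov property turns this into a lower bound on the probability of a single large
increase, which can then be iterated.

\begin{proposition}\label{prop:tail}
Suppose that $\rho>0$ and that clusters return. Then there is $\epsilon>0$ such that
$\pi_x\geq\epsilon^x$ for all $x\geq1$.
\end{proposition}
\begin{proof}
Let $f=(f_1,\ldots,f_{n-1})$ have $\kappa(f)>0$ and $f_m=k\geq2$. On the time interval
$\{0,\ldots,nN\}$ consider the cluster $(1,f,1,f,\ldots,f,1)$, in which $f$ occurs $N$
times, and the constant cluster $(1,\ldots,1)$. By (\ref{renewal}) their $\nu$-masses are
$\nu_1\kappa(f)^N$ and $\nu_1\rho^{nN}$. The probability that there is no cluster at all is
$\pi_0P_{00}^{nN}$.

Let $x\geq1$ and $0\leq y\leq x$. The probability that there are exactly $y$ clusters of
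the first kind, $x-y$ of the second, and no others is
\[
\pi_0P_{00}^{nN}\,\frac{\big(\nu_1\kappa(f)^N\big)^y}{y!}\,
\frac{\big(\nu_1\rho^{nN}\big)^{x-y}}{(x-y)!}.
\]
On this event $X_{jn}=x$ and $X_{jn+m}=x+(k-1)y$ for $0\leq j<N$. By the Markov property
its probability is at most $(P^m_{x,x+(k-1)y})^N$. Taking $N$th roots and letting
$N\to\infty$ we obtain
\begin{equation}\label{jump}
P^m_{x,\,x+(k-1)y}\;\geq\;(P_{00})^n\kappa(f)^y\rho^{n(x-y)}\;\geq\;c^x,
\end{equation}
where $c:=(P_{00})^n\min\{1,\kappa(f),\rho^n\}\in(0,1]$.

Choose $0<\epsilon\leq c^2$ such that $\pi_x\geq\epsilon^x$ for $1\leq x<6k$. If $w\geq6k$
there is an integer $x\in[w/2,2w/3]$ congruent to $w$ modulo $k-1$. Then $w=x+(k-1)y$ with
$0\leq y\leq x$. Stationarity, (\ref{jump}) and induction give
$\pi_w\geq c^x\pi_x\geq\epsilon^{3x/2}\geq\epsilon^w$.
\end{proof}

\subsection{Clusters that do not return}

We call $P$ a {\em thinning matrix} if, for some probability generating function $B$ and
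some $p\in[0,1]$,
\begin{equation}\label{thinning}
\sum_yP_{xy}z^y=B(z)(1-p+pz)^x,\qquad x\in\bN_0 .
\end{equation}
These are the transition matrices of the INAR(1) processes \cite{AA,McK}.

\begin{proposition}\label{prop:rigid}
Suppose that $\rho>0$ and that clusters do not return. Then $P$ or $P^*$ is a thinning
matrix.
\end{proposition}
\begin{proof}
The hypotheses hold for $P^*$ as well, since time reversal merely reverses the clusters.
Let $\ell(P)\in\{2,3,\ldots,\infty\}$ be the smallest $l$ such that
$v_l(T)\neq v_1(T)^l$ for some word $T$. Since $v_x(P^m)\to1$ as $m\to\infty$,
Lemma \ref{le:diff} shows that, for any constant $c$,
\begin{equation}\label{constant}
v_l=c\,v_1^l\ \mbox{ on all sufficiently long words}\quad\Longrightarrow\quad
v_l=v_1^l\ \mbox{ on all words}.
\end{equation}
The proof has three parts.

\paragraph{Part 1. The coefficients below $\ell(P)$.}
Fix a finite $l$ with $2\leq l\leq\ell(P)$. Let $S$ be any word and $T$ a word with
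$v_1(T)>0$. Put
\[
w_x:=v_x/v_1^x,\qquad \dot w_x:=\dot v_x/v_1^{x-1}.
\]
For $x<l$ we have $w_x=1$, and Lemma \ref{le:diff} gives $\dot w_x=x$. Replacing $z$ by
$z/v_1$ in the power series identity (\ref{identity}) we obtain
\begin{equation}\label{identity2}
\ip{\dot u}{\dot w}=z\ip{u}{w}+R\,\ip{u}{\dot w},\qquad\mbox{where}\quad
R:=\frac{\ip{\dot u}{w}}{\ip{u}{w}} .
\end{equation}
Let $U:=\sum_xu_xz^x$. Modulo $z^l$,
\[
\ip{u}{w}\equiv U,\qquad \ip{u}{\dot w}\equiv zU',\qquad
\sum_x\dot u_xz^x\equiv RU,\qquad \ip{\dot u}{\dot w}\equiv z(RU)'.
\]
Thus (\ref{identity2}) gives $zR'U\equiv zU$. As $U(0)=1$ and $R(0)=0$, it follows that
$R\equiv z$. Consequently
\begin{equation}\label{shift}
\dot u_x=u_{x-1}\quad(1\leq x<l),\qquad R=z+(\dot u_lw_l-u_{l-1})z^l+O(z^{l+1}).
\end{equation}

\paragraph{Part 2. If $\ell(P)$ is finite then $\ell(P^*)>\ell(P)$.}
Let $l=\ell(P)$. In this part $S$ and $T$ range over the words of length at least $n_0$,
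where $n_0$ is so large that $u_x(S)>0$ and $v_x(T)>0$ for all $x\leq l$.

The coefficient of $z^l$ in (\ref{identity2}) is
\[
\dot u_l(S)\,\dot w_l(T)=l\,u_{l-1}(S)>0 .
\]
Hence $\dot w_l$ is a constant $\gamma\neq0$, and $\dot u_l=l\gamma^{-1}u_{l-1}$. In view of
(\ref{shift}), the coefficient of $z^{l+1}$ is then
\begin{equation}\label{rank}
\dot u_{l+1}\,\dot w_{l+1}=u_l\,(w_l+\gamma)+u_1u_{l-1}\,(l\gamma^{-1}w_l-1).
\end{equation}
By (\ref{constant}) there are words $T_1,T_2$ with $w_l(T_1)\neq w_l(T_2)$. The matrix with
rows $\big(w_l(T_i)+\gamma,\ l\gamma^{-1}w_l(T_i)-1\big)$, $i=1,2$, has determinant
$(l+1)\big(w_l(T_2)-w_l(T_1)\big)\neq0$. By (\ref{rank}) it maps the vector
$(u_l,\,u_1u_{l-1})$, for every $S$, to a multiple of the fixed vector
$(\dot w_{l+1}(T_1),\dot w_{l+1}(T_2))$. The vectors $(u_l,\,u_1u_{l-1})$, whose coordinates
are positive, therefore lie on one line through the origin. In other words the relation
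\begin{equation}\label{relation}
u_x=c_x\,u_1u_{x-1},\qquad\mbox{with $c_x>0$ independent of $S$},
\end{equation}
holds for $x=l$.

Suppose that (\ref{relation}) holds for some $x$ with $3\leq x\leq l$. Lemma \ref{le:diff}
and (\ref{shift}) give
\[
\dot u_x-c_xu_{x-1}=c_x\,u_1u_{x-2}.
\]
The left hand side is a constant multiple of $u_{x-1}$, and the right hand side is positive.
So (\ref{relation}) holds for $x-1$, and by descent for all $2\leq x\leq l$. Hence $u_x$ is
a constant multiple of $u_1^x$ for every $x\leq l$.

Each word $S^*$ of $P^*$ has the form $S^*_{xy}=\pi_yS_{yx}/\pi_x$, where $S$ is a word of
$P$ of the same length. Thus $v_x(S^*)=\pi_0u_x(S)/\pi_x$, and (\ref{constant}) applied to
$P^*$ gives $\ell(P^*)>l$.

\paragraph{Part 3. Conclusion.}
Part 2 applies to $P^*$ too, so $\ell(P)$ and $\ell(P^*)$ cannot both be finite. Reversing
time if necessary, assume that $\ell(P)=\infty$. Write $B_x(z):=\sum_yP_{xy}z^y$. As
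$m\to\infty$ we have $v_x(PD(z)P^m)\to B_x(z)/B_0(z)$, and therefore
\[
B_x/B_0=(B_1/B_0)^x .
\]
Part 1 with $S=P$ gives $\dot u_x(P)=u_{x-1}(P)$ for all $x\geq1$. By (\ref{rows}) this says
that $B_1(z)=(P_{10}/P_{00}+\rho z)B_0(z)$. Setting $z=1$ we find $P_{10}/P_{00}=1-\rho$, so
(\ref{thinning}) holds with $p=\rho$.
\end{proof}

\subsection{The classification}

\begin{theorem}\label{th:main}
Let $\{X_t;t\in\bR\}$ be a count chain whose marginal $\pi$ is light. Then $\{X_t\}$ is ID if
and only if $\{X_t\}$ or $\{X_{-t}\}$ is a stationary $M^X/M/\infty$ process. In that case
the following hold.
\begin{itemize}
\item[(a)] The law $\pi$ is discrete self--decomposable, and the rates in (\ref{queue}) are
$\lambda_k=\mu\big(k\nu_k-(k+1)\nu_{k+1}\big)$. Thus $\pi$ determines the process up to the
unit and the direction of time.
\item[(b)] The process is reversible if and only if it is the $M/M/\infty$ process.
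\end{itemize}
\end{theorem}

\begin{remark}
Propositions \ref{prop:tail} and \ref{prop:rigid} also give a statement in discrete time. A
stationary irreducible ID Markov chain on $\bN_0$ with light marginal and with
$P_{00}P_{11}\neq P_{01}P_{10}$ is an INAR(1) process or the time reversal of one. We do not
treat the case of equality, which does not arise for short time steps of a count chain.
\end{remark}

\begin{proof}
The $M^X/M/\infty$ process is the sum of $n$ independent such processes with arrival rates
$\lambda_k/n$. So it is ID, and so is its time reversal. Suppose conversely that $\{X_t\}$
is ID.

\paragraph{Part 1. The skeletons.}
Since $P_t(x,x)>0$ for all $t$, every skeleton $\{X_{n\delta};n\in\bZ\}$ is irreducible.
Also $\chi(P_\delta)\to1$ as $\delta\downarrow0$. By (\ref{light}) and Proposition
\ref{prop:tail}, the clusters of the skeleton do not return when $\delta$ is small. This is
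the only use of (\ref{light}).

\paragraph{Part 2. Identification of the process.}
By Proposition \ref{prop:rigid}, after reversing time if necessary, $P_{\delta_j}$ is a
thinning matrix along a sequence $\delta_j\downarrow0$. Products of thinning matrices are
thinning matrices, and their parameters $p$ multiply. Since $t\mapsto P_t(x,\cdot)$ is
continuous in total variation, it follows that for all $t\geq0$
\begin{equation}\label{Pt}
\sum_yP_t(x,y)z^y=B_t(z)(1-p_t+p_tz)^x ,
\end{equation}
where $p_t\in[0,1]$ is continuous, $p_0=1$ and $p_{s+t}=p_sp_t$. Thus $p_t=e^{-\mu t}$.
Here $\mu>0$, since otherwise the chain could never decrease.

Let $\phi(z)=\exp\sum_k\nu_k(z^k-1)$ be the generating function of $\pi$. Stationarity gives
\begin{equation}\label{Bt}
B_t(z)=\phi(z)/\phi(1-p_t+p_tz).
\end{equation}
Hence, locally uniformly in $|z|<1$ and with $\lambda_k$ as in (a),
\[
\lim_{t\downarrow0}\frac{B_t(z)-1}{t}=-\mu(1-z)\frac{\phi'(z)}{\phi(z)}
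=-\mu\nu_1+\sum_{k\geq1}\lambda_kz^k .
\]
It follows that $\lambda_k\geq0$. So $k\nu_k$ is nonincreasing, and its limit is $0$ because
$\sum_k\nu_k<\infty$. This gives (\ref{queuenu}). The $M^X/M/\infty$ process with rates
$\lambda_k$ and $\mu$ therefore has stationary law $\pi$. Its transition function also
satisfies (\ref{Pt}) and (\ref{Bt}), so it has the same law as $\{X_t\}$.

\paragraph{Part 3. Reversibility.}
The clusters of the $M^X/M/\infty$ process are its batches. For $k\geq2$ the L\'evy measure of
$(X_0,X_t)$ therefore satisfies
\begin{equation}\label{asym}
\nu(1,k)=0,\qquad \nu(k,1)=k\nu_k\,p_t(1-p_t)^{k-1}.
\end{equation}
Reversibility forces $\nu_k=0$ for $k\geq2$, which is the $M/M/\infty$ case. That process is
a birth and death process and so is reversible.
\end{proof}

In two situations of interest the tail condition can be dropped. Recall from \cite{MZ} that
the two dimensional distributions of a generalized coverage process have characteristic
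exponent
\begin{equation}\label{GCID}
H(t)\big[\psi(\theta_1)+\psi(\theta_2)\big]+\big[1-H(t)\big]\psi(\theta_1+\theta_2),
\end{equation}
where $\psi$ is the exponent of the marginal and $0\leq H(t)\leq1$.

\begin{corollary}
Let $\{X_t\}$ be an ID count chain, with no restriction on its marginal.
\begin{itemize}
\item[(a)] If $(X_0,X_t)$ has an exponent of the form (\ref{GCID}) for every $t>0$, then
$\{X_t\}$ is an $M/M/\infty$ process.
\item[(b)] If the chain has finite conservative rates, and the total rate of upward jumps is
the same in the states $0$ and $1$, then $\{X_t\}$ is an $M^X/M/\infty$ process. In
particular, no stationary $M/M/s$ queue with $s<\infty$ is an ID process.
\end{itemize}
\end{corollary}
\begin{proof}
Let $\nu^\delta$ be the L\'evy measure of the $\delta$-skeleton, and put
$m(\delta):=\sum_{k\geq2}\nu^\delta(1,k)$. In case (a) the bivariate L\'evy measure lives on
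the axes and the diagonal, so $m(\delta)=0$. In case (b), writing $q(x)$ for the total jump
rate,
\[
\frac{m(\delta)}{\nu_1}=1-\frac{P_\delta(1,0)}{P_\delta(0,0)}-\chi(P_\delta)
=\big(q(1)-q(1,0)-q(0)\big)\delta+o(\delta)=o(\delta).
\]
Let $f\in\bN_0^{n-1}$ have an entry greater than $1$. Then $\nu^\delta(1,f,1)$ is the total
$\nu^{\delta/N}$-mass of the refinements of $(1,f,1)$ to the grid of mesh $\delta/N$. By
(\ref{renewal}) the refinements of positive mass have no zero entry. Each of them thus
steps from $1$ to a larger value at one of $nN$ places, and
\[
\nu^\delta(1,f,1)\leq nN\,m(\delta/N)\to0\qquad\mbox{as }N\to\infty .
\]
So clusters do not return, and Part 2 of the last proof applies. If it is $\{X_{-t}\}$ which
is an $M^X/M/\infty$ process, then (\ref{asym}) and $m(\delta)=o(\delta)$ force $\nu_k=0$ for
$k\geq2$, so that $\{X_t\}$ is an $M/M/\infty$ process. This proves (b). In case (a) the
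chain is reversible because (\ref{GCID}) is symmetric, and Part 3 applies.
\end{proof}

\section{Convex rates and a criterion for infinite divisibility}

A sequence is a renewal sequence if its generating function is $1/(1-F)$, where $F$ has
nonnegative coefficients and no constant term. Kaluza \cite{Kaluza} showed that log-convex
sequences starting from $1$ have this form, and so log-convex laws on $\bN_0$ are ID.
Termwise products of renewal sequences are again renewal sequences; see Kendall
\cite{Kendall} and Kingman \cite{Kingman}. We use the argument behind this product theorem
to obtain a criterion for whole processes. Transfer matrices with a generating function of
the reciprocal form (\ref{Keps}) below also occur in the enumeration of Lorentzian
triangulations \cite{DGK}. The positivity of the logarithm is akin to that for heaps of
pieces \cite{Viennot}.

\begin{theorem}\label{th:convex}
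Let $\{X_t\}$ be a nonexplosive count chain with jump rates $q(x,y)$ and total rates
$q(x)=\sum_{y\neq x}q(x,y)<\infty$. Suppose that
\begin{itemize}
\item[(C1)] $q(x)$ is a concave function of $x\in\bN_0$;
\item[(C2)] for some positive sequence $h$, the array $a(x,y):=h_xq(x,y)/h_y$, $x\neq y$,
taken to be $0$ when $x$ or $y$ is negative, satisfies
\[
a(x,y)-2a(x-1,y-1)+a(x-2,y-2)\geq0\qquad\mbox{for all }x\neq y .
\]
\end{itemize}
Then $\{X_t\}$ is ID.
\end{theorem}

\begin{remark}
For a reversible chain the choice $h_x=\sqrt{\pi_x}$ gives $a(x,y)=\sqrt{q(x,y)q(y,x)}$. The
criterion can then be checked without knowing $\pi$.
\end{remark}

\begin{proof}
We split the proof in two parts.

\paragraph{Part 1. A discrete approximation.}
Complete $a$ to a matrix $A$ by setting $a(x,x):=q(0)-q(x)$. Then $A$ is conjugate, by a
diagonal matrix, to $Q+q(0)I$, where $Q$ is the generator. Consider the formal power series
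\[
G(s,w):=(1-sw)^2\sum_{x,y\geq0}a(x,y)s^xw^y .
\]
It has no constant term. By (C1) and (C2) all its coefficients are nonnegative, except
possibly that of $sw$. For small $\epsilon>0$ the series $sw+\epsilon G$ therefore has
nonnegative coefficients. Define the matrix $K_\epsilon$ by
\begin{equation}\label{Keps}
\sum_{x,y}K_\epsilon(x,y)s^xw^y=\frac{1}{1-sw-\epsilon G(s,w)} .
\end{equation}
Its entries are polynomials in $\epsilon$, and $K_\epsilon=I+\epsilon A+O(\epsilon^2)$
entrywise.

Fix $\tau>0$ and let $\epsilon=\tau/n$ with $n$ large. Define a measure on paths
$f\in\bN_0^{n-1}$ by
\[
W_n(f):=K_\epsilon(0,f_1)K_\epsilon(f_1,f_2)\cdots K_\epsilon(f_{n-1},0).
\]
Lemma \ref{le:renewal} of the Appendix, with $z_n=0$, shows that
\[
W_n=\exp^*(\eta_n):=\sum_{j\geq0}\eta_n^{*j}/j!
\]
for a {\em nonnegative} measure $\eta_n$. In particular $\eta_n\leq W_n$. These measures
need not be finite, so we truncate them. Let $W_{n,L}$ and $\eta_{n,L}$ be their restrictions
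to the paths bounded by $L$. The summands of such a path are bounded by $L$, and a sum of at
most $J$ such paths is bounded by $JL$. Hence
\begin{equation}\label{sandwich}
W_{n,L}\leq\exp^*(\eta_{n,L}),\qquad\sum_{j=0}^J\eta_{n,L}^{*j}/j!\leq W_{n,JL}.
\end{equation}

\paragraph{Part 2. Passage to the limit.}
Fix $0<t_1<\cdots<t_d<\tau$ and define a finite measure on $\bN_0^d$ by
\[
M(x_1,\ldots,x_d):=e^{q(0)\tau}\,
\bP(X_{t_1}=x_1,\ldots,X_{t_d}=x_d,\,X_\tau=0\mid X_0=0).
\]
Define $M_L$ in the same way, with the added requirement that $X_t\leq L$ on $[0,\tau]$.
Since the chain does not explode, $M_L\uparrow M$.

Let a bar denote the image of a measure under the additive map
$f\mapsto(f_{\lfloor t_i/\epsilon\rfloor})_{i\leq d}$. The restrictions of $K_\epsilon$ and
$A$ to $\{0,\ldots,L\}$ are finite matrices, so that
$(K_{\epsilon,L})^{k}\to e^{tA_L}$ when $\epsilon\to0$ and $k\epsilon\to t$. The factors $h_x$
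cancel along a path from $0$ to $0$. Therefore $\overline W_{n,L}\to M_L$ as $n\to\infty$.

The measures $\overline\eta_{n,L}\leq\overline W_{n,L}$ live on the finite set
$\{0,\ldots,L\}^d$ and have bounded mass. Let $\zeta_L$ be a subsequential limit. Letting
$n\to\infty$ and then $J\to\infty$ in the images of (\ref{sandwich}), we obtain
\[
M_L\leq\exp^*(\zeta_L)\leq M .
\]
So $\exp^*(\zeta_L)\to M$ in total variation. After normalization $\exp^*(\zeta_L)$ is a
compound Poisson law, and hence the normalization of $M$ is ID.

By stationarity we have shown that, for any $t_1<\cdots<t_d$ and all large $\tau$, the law of
$(X_{t_1},\ldots,X_{t_d})$ given $X_{-\tau}=X_\tau=0$ is ID. As $\tau\to\infty$ this law
converges to the unconditional one, because $P_t(x,y)\to\pi_y$. The class of ID laws is
closed under weak limits, and the proof is complete.
\end{proof}

\section{Examples of reversible infinitely divisible chains}\label{sec:examples}

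In the examples below the rates are in detailed balance with a law $\pi$ such that
$\sum_x\pi_xq(x)<\infty$. The jump chain is then positive recurrent, so the chain does not
explode and $\pi$ is its stationary law.

\begin{example}\label{ex:BD}
Let $0<p\leq\frac12$ and consider the birth and death process with rates
\[
q(x,x+1)=p\,\frac{(x+1)(x+2)}{x+3},\qquad q(x,x-1)=\frac{x(x+2)}{x+1}.
\]
Its stationary law is $\pi_x=4\pi_0\,p^x/(x+2)^2$. The total rate
\[
q(x)=(1+p)x+1+\frac{2p}{x+3}-\frac1{x+1}
\]
has second derivative $4p(x+3)^{-3}-2(x+1)^{-3}<0$. With $h_x=1/(x+2)$ we find
$a(x,x+1)=p(x+1)$ and $a(x+1,x)=x+1$, so (C2) holds. By Theorem \ref{th:convex} the process
is ID.

It is reversible, and its marginal is neither Poisson nor negative binomial, since
$(x+1)\pi_{x+1}/\pi_x$ is not affine. This contradicts the classification in \cite{WB} in
continuous time and, by sampling, in discrete time. Moreover $\pi_x\leq p^x$ with $p$ as
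small as we please, while by (\ref{asym}) the process is neither an $M^X/M/\infty$ process
nor the reversal of one. Thus no geometric bound can replace (\ref{light}) in Theorem
\ref{th:main}.
\end{example}

Both the jump sizes and the total rate can be prescribed with much freedom.

\begin{proposition}\label{prop:family}
Let $b_1>0$ and $b_2,b_3,\ldots\geq0$, with $b:=2\sum_kb_k<\infty$. Let $V$ be a concave
function on $\bN_0$ with $\lim_{x\to\infty}V(x)/x>b$. Then there is a reversible ID count
chain for which $q(x)-V(x)$ is constant and
\begin{equation}\label{family}
\sqrt{q(x,y)q(y,x)}=\big(\min(x,y)+1\big)\,b_{|x-y|},\qquad x\neq y .
\end{equation}
Its marginal satisfies $\pi_x\geq c\,b_x^2/x^2$ for some $c>0$ and all $x\geq1$.
\end{proposition}
\begin{proof}
Let $a(x,y)$ be the right hand side of (\ref{family}). It satisfies the inequality in (C2).
On the sequences with $N(f):=\sum_x(x+1)f_x^2<\infty$ consider the quadratic form
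\[
\mathcal E(f):=\sum_xV(x)f_x^2-\sum_{x\neq y}a(x,y)f_xf_y .
\]
The array $a$ is symmetric and $\sum_{y\neq x}a(x,y)\leq b(x+1)$, so the second sum is at most
$bN(f)$ in absolute value. For large $C$ the form $\mathcal E(f)+C\sum_xf_x^2$ is therefore
equivalent to $N$. Sets on which $N$ is bounded are relatively compact in $\ell^2$. Hence
$\mathcal E$ attains its minimum $E$ on the unit sphere of $\ell^2$ at some $h$ with
$N(h)<\infty$. Replacing $h$ by $|h|$ we may take $h\geq0$. The Euler equation reads
\begin{equation}\label{euler}
\sum_{y\neq x}a(x,y)h_y=(V(x)-E)\,h_x ,
\end{equation}
and since $b_1>0$ it shows that $h>0$.

Put $q(x,y):=a(x,y)h_y/h_x$ and $\pi_x:=h_x^2$. Then $q(x)=V(x)-E$, detailed balance holds,
and $\sum_x\pi_xq(x)<\infty$. So Theorem \ref{th:convex} applies. The term $y=0$ in
(\ref{euler}) gives $q(x)h_x\geq b_xh_0$, which is the bound on $\pi_x$.
\end{proof}

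Taking $b_k=k^{-\alpha}$ with $\alpha>1$ gives reversible ID count chains whose marginals
decay no faster than a power. A branching process with immigration moves down only by unit
steps. So none of these chains is such a process, in either direction of time, once $b_k>0$
for some $k\geq2$.

One might still hope that the linear birth and death processes are singled out by having,
in addition, the Ornstein--Uhlenbeck covariance structure. This is not so.

\begin{proposition}\label{prop:OU}
There is a reversible ID count chain with finite variance such that, for some $\alpha>0$,
\[
\mathsf{Cov}(X_0,X_t)=e^{-\alpha|t|}\,\mathsf{Var}(X_0),\qquad t\in\bR,
\]
and in which jumps of each of the sizes $\pm1,\pm2$ occur.
\end{proposition}

The construction is given in the Appendix.

\appendix
\section{Appendix}

\subsection{A positivity lemma for renewal kernels}

Let $\mathcal P$ denote the set of formal power series, in finitely many variables, with
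nonnegative coefficients and no constant term.

\begin{lemma}\label{le:renewal}
Let $\Gamma(s,w)\in\mathcal P$ and define $K$ by
$\sum_{x,y}K(x,y)s^xw^y=1/(1-\Gamma(s,w))$. For $n\geq1$ let
\[
Z_n:=\sum_{f\in\bN_0^n}K(0,f_1)K(f_1,f_2)\cdots K(f_{n-1},f_n)\,z_1^{f_1}\cdots z_n^{f_n}.
\]
Then $\log Z_n\in\mathcal P$.
\end{lemma}
\begin{proof}
We show by induction that
\begin{equation}\label{form}
Z_n=\frac{e^{\Lambda}}{1-\sum_{k\geq1}F_kz_n^k},
\end{equation}
where $\Lambda\in\mathcal P$ and the $F_k$ are series in $z_1,\ldots,z_{n-1}$ with nonnegative
coefficients. This implies the lemma. For $n=1$ we have $Z_1=1/(1-\Gamma(0,z_1))$.

Assume (\ref{form}). Write $\Gamma(s,z_{n+1})=\Gamma_0+\sum_{l\geq1}\Gamma_ls^l$, where the
$\Gamma_l$ are series in $z_{n+1}$. Expanding two geometric series gives
\[
Z_{n+1}=\frac{e^\Lambda}{1-\Gamma_0}\sum_{x\geq0}z_n^x
\Big(\sum_{k_1+\cdots+k_i=x}F_{k_1}\cdots F_{k_i}\Big)
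\Big(\sum_{l_1+\cdots+l_j=x}\frac{\Gamma_{l_1}\cdots\Gamma_{l_j}}{(1-\Gamma_0)^j}\Big).
\]
The inner sums run over all compositions of $x$ into positive parts.

Call a pair of compositions of $x\geq1$ indecomposable if they have no partial sum in
common other than $0$ and $x$. Cutting at the common partial sums writes every pair uniquely
as a sequence of indecomposable pairs, and the weights multiply. The sum over $x$ is
therefore $1/(1-C)$, where $C$ is the total weight of the indecomposable pairs. Each of these
has $j\geq1$, so $(1-\Gamma_0)C\in\mathcal P$. Thus
\[
Z_{n+1}=\frac{e^\Lambda}{1-E},\qquad E:=\Gamma_0+(1-\Gamma_0)C\in\mathcal P .
\]
Let $E_0$ be obtained from $E$ by setting $z_{n+1}=0$. Then
\[
Z_{n+1}=\frac{e^{\Lambda-\log(1-E_0)}}{1-(E-E_0)/(1-E_0)},
\]
which is of the form (\ref{form}).
\end{proof}

\subsection{An example with exponential autocorrelation}

\begin{proof}[Proof of Proposition \ref{prop:OU}]
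We add jumps of size two to a linear birth and death process, adjust $h$ so that the drift
stays affine, and check that the total rate becomes concave. Write
$\Delta y_x:=y_{x+1}-2y_x+y_{x-1}$ and fix $r\in(0,\frac13]$.

\paragraph{Part 1. The rates.}
Let $\beta_x:=x+1/(x+2)$ for $x\geq-1$, so that $\beta_{-1}=0$, and let $\beta_{-2}:=0$. The
second differences $\gamma_x:=\Delta\beta_x$ are
\[
\gamma_{-1}=\frac12,\qquad\gamma_x=\frac{2}{(x+1)(x+2)(x+3)}\quad(x\geq0).
\]
They are positive and decreasing, and $\gamma_{x-2}\geq\frac12x^{-3}$ for $x\geq1$. For
$\epsilon>0$ the symmetric array with $a(x,x+1)=x+1$, $a(x,x+2)=\epsilon\beta_x$ and no other
nonzero entries above the diagonal therefore satisfies the inequality in (C2).

Put $q(x,x'):=a(x,x')h_{x'}/h_x$, where $h_{x+1}/h_x=R_x:=r\big(1+y_x/(x+1)\big)$ and the
sequence $y$ is to be chosen. With the conventions $y_{-1}=0$ and $R_{-1}=R_{-2}=r$,
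\begin{align*}
q(x,x+1)&=(x+1)R_x, & q(x,x+2)&=\epsilon\beta_xR_xR_{x+1},\\
q(x,x-1)&=x/R_{x-1}, & q(x,x-2)&=\epsilon\beta_{x-2}/(R_{x-1}R_{x-2}).
\end{align*}
Let $\mathcal B$ be the Banach space of real sequences on $\bN_0$ with finite norm
\[
\|y\|:=\sup_{x\geq0}|y_x|+\sup_{x\geq1}x^2|y_x-y_{x-1}|+\sup_{x\geq1}x^3|\Delta y_x| .
\]
It contains $1$, $1/(x+1)$ and all finitely supported sequences. Multiplication and both
shifts are continuous on $\mathcal B$, and the shift $y_x\mapsto y_{x+1}$ has norm at most
$1$. Sequences of the form $1+\xi_x/(x+1)$ with $\xi\in\mathcal B$ keep this form under
products, shifts and, for small $\xi$, reciprocals. Consequently each of
\[
q(x,x\pm1)-r^{\pm1}x,\qquad q(x,x\pm2)-\epsilon r^{\pm2}x
\]
is an element of $\mathcal B$ depending smoothly on $(y,\epsilon)$ near $(0,0)$.

\paragraph{Part 2. Affine drift.}
By Part 1,
\[
\sum_kk\,q(x,x+k)=-\alpha x+\Phi_x(y,\epsilon),\qquad
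\alpha:=r^{-1}-r+2\epsilon(r^{-2}-r^2),
\]
where $\Phi$ is smooth with values in $\mathcal B$ and $\Phi_x(0,0)=r$. We solve the equation
$\Phi_x(y,\epsilon)=c$, $x\geq0$, for $(y,c)\in\mathcal B\times\bR$ near $(0,r)$. Its
linearization at $\epsilon=0$, with right hand side $\xi\in\mathcal B$, is
\[
ry_x+r^{-1}y_{x-1}-c=\xi_x,\qquad x\geq0 .
\]
The equations with $x\geq1$ have the unique bounded solution
\[
y_x=r\sum_{n\geq0}(-r^2)^n(\xi_{x+1+n}+c),
\]
which lies in $\mathcal B$. In the equation with $x=0$ the unknown $c$ then has coefficient
$-1/(1+r^2)$. The linearization is thus an isomorphism from $\mathcal B\times\bR$ onto
$\mathcal B$. The implicit function theorem gives smooth $y(\epsilon)$ and $c(\epsilon)$, with
$y(0)=0$, such that
\begin{equation}\label{drift}
\sum_kk\,q(x,x+k)=c-\alpha x,\qquad x\geq0 .
\end{equation}

\paragraph{Part 3. Concavity of the total rate.}
Let a prime denote the derivative in $\epsilon$ at $0$, and let $\simeq$ denote equality on
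$\bN_0$ up to an affine function of $x$. Put $d_x:=2r^2\beta_x-2r^{-2}\beta_{x-2}$.
Differentiating (\ref{drift}) gives $ry'_x+r^{-1}y'_{x-1}+d_x\simeq0$. Since $y'$ is bounded,
iteration yields
\[
y'_x\simeq-r\sum_{n\geq0}(-r^2)^nd_{x+1+n}.
\]
The same relation shows that
\[
q'(x)=ry'_x-r^{-1}y'_{x-1}+r^2\beta_x+r^{-2}\beta_{x-2}
\simeq2ry'_x+3r^2\beta_x-r^{-2}\beta_{x-2}.
\]
For $j\geq x\geq1$ we have $|\Delta d_j|\leq2r^{-2}\gamma_{x-2}$. Since $r\leq\frac13$,
\[
\Delta q'(x)\leq\Big(\frac4{1-r^2}+3r^2-r^{-2}\Big)\gamma_{x-2}
\leq-4\gamma_{x-2}\leq-2x^{-3},\qquad x\geq1 .
\]
At $\epsilon=0$ the total rate is affine, and apart from a linear term it is a smooth function
of $\epsilon$ with values in $\mathcal B$. Hence
$\Delta q(x)\leq(-2\epsilon+C\epsilon^2)x^{-3}$ with $C$ independent of $x\geq1$. So (C1)
holds for small $\epsilon>0$.

Fix such an $\epsilon$. The rates are in detailed balance with $\pi_x\propto h_x^2$, and
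$\pi_{x+1}/\pi_x\to r^2$. So $\pi$ has moments of all orders and $\sum_x\pi_xq(x)<\infty$. By
Theorem \ref{th:convex} the stationary chain is ID. By (\ref{drift}),
$X_t-X_0-\int_0^t(c-\alpha X_s)\,ds$ is a square integrable martingale. Taking its covariance
with $X_0$ gives
\[
\mathsf{Cov}(X_0,X_t)=\mathsf{Var}(X_0)-\alpha\int_0^t\mathsf{Cov}(X_0,X_s)\,ds,\qquad t\geq0,
\]
and the proposition follows.
\end{proof}

\end{document}
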